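\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\spn}{span}

\title{The sparsest control of a single-input linear system\\ with free final time is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of steering a discrete-time linear time-invariant system with one input exactly to the origin, using as few non-zero input values as possible. Basis pursuit is known to fail on this problem, and we ask whether another method can always succeed. If the final time is free, none can. For every $\eps\in(0,1)$ we construct a fixed controllable and asymptotically stable system with rational data for which no algorithm, given a rational initial state, approximates the optimal value within the factor $2-\eps$. Its poles are scaled roots of unity of multiplicity at most three. It follows that sparse polynomial interpolation without a degree bound is undecidable when values and up to two derivatives are prescribed at roots of unity. Total positivity removes this obstruction only in part. If all poles are real and non-negative, a sparsest control is computable. However, the fixed-horizon problem is NP-complete already for systems with a single repeated positive pole, whose controllability matrices are strictly sign consistent.
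\end{abstract}

\section{Introduction}\label{sec:intro}
Inputs that vanish most of the time save fuel, communication and actuator wear, and their design is a long-standing topic in optimal control \cite{athans,nagahara,survey}. In discrete time, the basic problem is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
&\underset{u}{\text{minimize}} && \#\{t\in\{0,\dots,N-1\}: u(t)\neq 0\}\\
&\text{subject to} && x(t+1)=Ax(t)+bu(t),\\
&&& x(0)=\xi,\quad x(N)=0,
\end{aligned}
\end{equation}
where $A\in\Q^{m\times m}$, $b,\xi\in\Q^m$ and $u(t)\in\R$. We call a non-zero input value a \emph{pulse} and write $J_N(\xi)$ for the optimal value, with $J_N(\xi)=\infty$ in case of infeasibility. Since $J_N(\xi)$ does not increase with $N$, the optimal value for a \emph{free final time} is
\[
J(\xi):=\min_{N}J_N(\xi).
\]
For a controllable system $m$ pulses always suffice, so the question is how many of them can be saved.

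The usual approach to \eqref{eq:ctrl} is basis pursuit, which minimizes $\sum_t|u(t)|$ instead. Marmary and Grussler \cite{mg} recently gave deterministic conditions under which this relaxation misses the sparsest input. They used total positivity to make these conditions tractable for sign-consistent controllability matrices, and suggested that a careful choice of the horizon or of the poles may improve the outcome. This leaves open whether the failure belongs to the $\ell_1$-norm or to the problem. Can a better algorithm, together with a rule for choosing the horizon, always find the sparsest control?

The NP-hardness of general sparse approximation \cite{natarajan} does not answer this question. Its proof chooses the matrix columns freely, whereas the controllability matrix of a controllable single-input system is determined, up to row operations, by its $m$ poles. Hardness results for actuator selection \cite{olshevsky} concern the choice of $b$ rather than of $u$.

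In this work we obtain three answers.
\begin{enumerate}[label=\roman*.]
\item There is a fixed stable system for which $J$ is not computable, not even within a prescribed factor below $2$ (Theorem~\ref{thm:main}). The system has repeated complex poles. For it, no computable choice of the horizon captures the sparsest control.
\item If all poles are real and non-negative, as they are for the controllable sign-consistent systems of \cite{mg}, then $J$ and an optimal input are computable (Theorem~\ref{thm:dec}).
\item Even under strict sign consistency, it is NP-complete to decide whether a single one of the $m$ pulses can be saved within a given horizon (Theorem~\ref{thm:np}).
\end{enumerate}

Undecidability has been established for linear systems whose vector-valued input is confined to a finite union of affine subspaces \cite{fijalkow}. In \eqref{eq:ctrl} the input is scalar and unconstrained, and feasibility is trivial. The closest algebraic work is by Borodin and Tiwari \cite{bt}. They asked whether the existence of a sparse interpolating polynomial is decidable, and showed that it is for positive rational nodes. Theorem~\ref{thm:dec} extends this to repeated and algebraic positive nodes, while Corollary~\ref{cor:hermite} shows that the problem becomes undecidable once derivatives are prescribed at roots of unity. Repeated roots of unity are also the case excluded from the sparse multiple algorithm of Giesbrecht, Roche and Tilak \cite{grt}.

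Our proof of Theorem~\ref{thm:main} builds on two earlier ideas. Dong \cite{dong} used divisibility by $(z-1)^3$ to impose quadratic relations on exponents, and deduced that systems of linear equations over Laurent polynomials with monomial unknowns are undecidable. Plaisted \cite{plaisted} encoded Boolean assignments by primes and roots of unity. In Dong's setting, each unknown monomial enters each equation with a coefficient of one's choice. In ours there is a single congruence, the monomials are interchangeable and their coefficients are arbitrary real numbers. The new step is to make this congruence arrange the pulses on a Boolean cube and enforce any given Diophantine equation on their times, in a way that survives almost doubling the number of pulses.

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:main} states the results and describes the construction, Section~\ref{sec:example} gives two small instances, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

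\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
\subsubsection{Sets and polynomials}
We write $\N=\{1,2,\dots\}$ and $(k:l)=\{k,\dots,l\}$. The number of non-zero terms of a polynomial $f$ is $\|f\|_0$. A \emph{pair} is a set with two elements.

\subsubsection{Functions on the cube}
For $\omega\in\{0,1\}^s$ and $I\subset(1:s)$, let $|\omega|=\sum_i\omega_i$ and $\omega^I=\prod_{i\in I}\omega_i$. Each $g:\{0,1\}^s\to\R$ has a unique expansion $g(\omega)=\sum_I g_I\,\omega^I$. Its \emph{degree} is the largest $|I|$ with $g_I\ne0$. Let $\Delta_i g=g|_{\omega_i=1}-g|_{\omega_i=0}$ and $\Delta_I=\prod_{i\in I}\Delta_i$. Then $g$ has degree at most $d$ if and only if $\Delta_Ig=0$ for all $|I|=d+1$. In this case $\Delta_I g$ is the constant $g_I$ whenever $|I|=d$.

For a real array $X$ indexed by pairs and a four-element set $Q=\{a,b,c,d\}$, the \emph{hafnian} is
\[
\haf_Q(X):=X_{ab}X_{cd}+X_{ac}X_{bd}+X_{ad}X_{bc}.
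\]
If $g$ has degree at most $2$ and $X$ is the array of its quadratic coefficients, then $g^2$ has degree at most $4$ and
\begin{equation}\label{eq:square}
(g^2)_Q=2\haf_Q(X)\qquad\text{for } |Q|=4.
\end{equation}

\subsection{Linear Systems and Sparse Polynomials}
Fix a rational $\rho\in(0,1)$. Let $\chi\in\Q[z]$ be monic of degree $m$ with $\chi(0)\neq0$. We identify $\R[z]/(\chi)$ with $\R^m$ through the basis $1,z,\dots,z^{m-1}$ and write $[f]$ for the class of $f$. If $M$ is the matrix of multiplication by $z$, the \emph{system associated with $\chi$} is
\[
A:=\rho M^{-1},\qquad b:=-A\,[1].
\]

\begin{lem}\label{lem:model}
The system associated with $\chi$ is controllable. Its poles are $\rho/\zeta$, where $\zeta$ runs through the roots of $\chi$ with multiplicity. An input steers $\xi=[r]$ to $x(N)=0$ if and only if
\[
f(z):=\sum_{t=0}^{N-1}\rho^{-t}u(t)z^t\equiv r(z)\pmod\chi .
\]
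In particular, $J([r])=\min\{\|f\|_0: f\in\R[z],\ f\equiv r \bmod \chi\}$, and $J_N([r])$ is the same minimum over $\deg f<N$.
\end{lem}

The congruences we use prescribe moments of the coefficients along arithmetic progressions.

\begin{lem}\label{lem:moments}
The polynomial $\sum_t c_tz^t$ is divisible by $(z^d-1)^e$ if and only if
\[
\sum_{t\equiv a \bmod d}c_t\,t^\kappa=0\qquad\text{for all } a\in(0:d-1),\ \kappa\in(0:e-1).
\]
\end{lem}

\subsection{Sign Consistency}
A matrix is \emph{strictly $d$-sign consistent} ($\mathrm{SSC}_d$) if all its $d$-minors have the same strict sign. We apply this notion to the extended controllability matrix $\mathcal C^N(A,b)=\begin{bmatrix}b&Ab&\cdots&A^{N-1}b\end{bmatrix}$. The following criterion is \cite[Theorem~2.3.1]{karlin}.

\begin{prop}\label{prop:karlin}
Let $G\in\R^{n\times d}$, $n\ge d$. Suppose that for each $j\in(1:d)$, the minors formed from the first $j$ columns and $j$ consecutive rows have a common strict sign. Then $G\in\mathrm{SSC}_d$.
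\end{prop}

\subsection{Diophantine Sets and Anti-Concentration}
We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}.

\begin{prop}\label{prop:dprm}
For every recursively enumerable $\mathcal S\subset\N$, there is a polynomial $P$ with integer coefficients such that $\nu\in\mathcal S$ if and only if $P(\nu,y_1,\dots,y_n)=0$ for some $y\in\Z^n$.
\end{prop}

We also need the following case of the polynomial Littlewood--Offord inequality, which goes back to Costello, Tao and Vu \cite{ctv} and was put in this form by Razborov and Viola \cite{rv}; see also \cite{mnv}.

\begin{prop}\label{prop:lo}
For every $\eps>0$ there is a $K_0(\eps)$ such that the following holds for all $s$. If $h:\{0,1\}^s\to\R$ has degree $4$, and $h_Q\neq0$ for at least $K_0(\eps)$ pairwise disjoint sets $Q$ of size $4$, then $h$ has fewer than $\eps 2^s$ zeros.
\end{prop}

\section{Main results}\label{sec:main}
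We first treat general poles and then turn to the non-negative poles of the sign-consistent setting.

\subsection{Uncomputability for General Poles}

\begin{thm}\label{thm:main}
Let $\mathcal S\subset\N$ be recursively enumerable, $\eps\in(0,1)$ and $\rho\in(0,1)\cap\Q$. There exist a controllable pair $A\in\Q^{m\times m}$, $b\in\Q^m$, vectors $\xi_0,\xi_1\in\Q^m$ and $k\in\N$ such that:
\begin{enumerate}[label=\roman*.]
\item every pole is $\rho$ times a root of unity and has multiplicity at most three;
\item if $\nu\in\mathcal S$, then $J(\xi_0+\nu\xi_1)=k$, and this value is attained by an input with $|u(t)|\le1$;
\item if $\nu\in\N\setminus\mathcal S$, then $J(\xi_0+\nu\xi_1)>(2-\eps)k$.
\end{enumerate}
\end{thm}

The system and the number $k$ are fixed, and only the initial state moves along a line. By item~ii., the theorem remains true if the customary fuel-optimal constraint $|u(t)|\le1$ is added to \eqref{eq:ctrl}. Choosing an undecidable $\mathcal S$ gives a failure guarantee for all methods at once.

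\begin{cor}\label{cor:alg}
For every $\eps\in(0,1)$ there is a controllable, asymptotically stable single-input system with rational data such that:
\begin{enumerate}[label=\roman*.]
\item no computable $\hat J:\Q^m\to\Z$ satisfies $J\le \hat J\le(2-\eps)J$;
\item every algorithm that returns, for each $\xi\in\Q^m$, a finite rational input steering $\xi$ to the origin uses more than $(2-\eps)J(\xi)$ pulses for infinitely many $\xi$;
\item no computable horizon $N:\Q^m\to\N$ satisfies $J_{N(\xi)}(\xi)\le(2-\eps)J(\xi)$ for all $\xi$.
\end{enumerate}
\end{cor}

Item~ii.\ covers basis pursuit with any computable choice of weights and of a feasible horizon. By item~iii., even an exact solver for \eqref{eq:ctrl} does not help, because one cannot compute how long it may pay to wait.

\begin{cor}\label{cor:hermite}
There are fixed $k,L\in\N$, distinct $L$-th roots of unity $\zeta_1,\dots,\zeta_l$ and orders $o_1,\dots,o_l\in(0:2)$ for which the following is undecidable. Given $y_{ij}\in\Q(e^{2\pi\mathrm i/L})$, is there a polynomial $f$ with $\|f\|_0\le k$ and $f^{(j)}(\zeta_i)=y_{ij}$ for all $i\in(1:l)$, $j\in(0:o_i)$? This holds whether the coefficients of $f$ are rational, real or complex.
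\end{cor}

The link between Diophantine equations and pulse times is the following normal form.

\begin{defn}
A \emph{hafnian system} on the vertices $(1:s)$ consists of a set $\mathcal E$ of pairs, integers $\alpha_E$ for $E\in\mathcal E$, and a set $\mathcal Q$ of four-element sets. A \emph{solution} is a real array $X$, indexed by all pairs, with
\[
X_E=\alpha_E\quad(E\in\mathcal E),\qquad \haf_Q(X)=0\quad(Q\in\mathcal Q).
\]
\end{defn}

\begin{lem}\label{lem:encode}
Let $\mathcal S\subset\N$ be recursively enumerable and let $D\ge2$ be an integer. There are hafnian systems $H_\nu$, $\nu\in\N$, which differ only in one prescribed value $\alpha_{E}=\nu$, such that:
\begin{enumerate}[label=\roman*.]
\item if $\nu\in\mathcal S$, then $H_\nu$ has an integer solution;
\item if $H_\nu$ has a solution whose entries are all rational with denominators at most $D$, then $\nu\in\mathcal S$.
\end{enumerate}
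\end{lem}

To turn a hafnian system into a control problem, take distinct primes $p_1,\dots,p_s$ and let
\[
L:=\prod_{i=1}^s p_i,\qquad d_I:=\prod_{i\notin I}p_i\quad\text{for } I\subset(1:s).
\]
We define $\chi$ as the least common multiple of the polynomials
\begin{equation}\label{eq:chi}
\begin{aligned}
&z^L-1,\\
&(z^{d_I}-1)^2 &&\text{for } I\in\mathcal E \text{ and for } |I|=3,\\
&(z^{d_I}-1)^3 &&\text{for } I\in\mathcal Q \text{ and for } |I|=5.
\end{aligned}
\end{equation}
The initial state will be chosen so that these factors act as follows. The first line demands, for each $\omega\in\{0,1\}^s$, a pulse at a time congruent to $\omega_i$ modulo every $p_i$. With only $2^s$ pulses there is exactly one such time $\tau(\omega)$. The second line makes $\tau$ a quadratic function on the cube and fixes its coefficients on $\mathcal E$. The third line constrains $\tau^2$, which by \eqref{eq:square} yields the hafnian equations. The solution is integral because pulse times are integers. The gap $2-\eps$ comes from placing many copies of the hafnian system on one cube.

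\begin{rem}\label{rem:three}
If $\chi$ divides $(z^L-1)^e$, every monomial is congruent modulo $\chi$ to a polynomial of degree less than $eL$ with at most $e$ terms. Hence $J\le J_{eL}\le eJ$. Among such systems, repeated poles are therefore necessary for uncomputability. For the systems of Theorem~\ref{thm:main}, the factor $3$ is achievable by an algorithm.
\end{rem}

\subsection{Computability and Hardness for Non-Negative Poles}
If $(A,b)$ is controllable and the $m$-minors of $\mathcal C^N(A,b)$ share a weak sign for every $N$, then all poles are real and non-negative \cite{mg}. The next result shows that the behavior in Theorem~\ref{thm:main} cannot occur in this class.

\begin{thm}\label{thm:dec}
There is an algorithm which, given $A\in\Q^{m\times m}$ with only real non-negative eigenvalues and $b,\xi\in\Q^m$, computes $J(\xi)$ and, if it is finite, an input attaining it.
\end{thm}

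The proof uses Proposition~\ref{prop:karlin} to bound the pulse times one after another, and gives no useful bound on the running time. Indeed, sign consistency does not make \eqref{eq:ctrl} tractable unless $\mathrm P=\mathrm{NP}$. Let $(A_m,b_m)$ be the system associated with $(z-1)^m$. Up to a change of coordinates, it is a chain of $m$ identical first-order lags with pole $\rho$.

\begin{thm}\label{thm:np}
Fix $\rho\in(0,1)\cap\Q$. Then $\mathcal C^N(A_m,b_m)\in\mathrm{SSC}_m$ for all $N\ge m$. Given $m\le N$ in unary and $\xi\in\Q^m$, it is NP-complete to decide whether $J_N(\xi)\le m-1$ for the system $(A_m,b_m)$.
\end{thm}

The unary encoding corresponds to giving $\mathcal C^N(A_m,b_m)$ explicitly, as one does in basis pursuit. The problem amounts to decoding a real Reed--Solomon code. Over finite fields, such decoding is NP-hard when the reduction may choose the evaluation points \cite{gv}. Here these points have to be the consecutive times $0,\dots,N-1$. We therefore use a product representation, in the spirit of Cheng and Wan \cite{cw}, and place the instance in the initial state.

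\section{Examples -- Pulse Times that Factor Integers}\label{sec:example}
Consider first the third-order lag $(A_3,b_3)$, and write $c_t=\rho^{-t}u(t)$. By Lemmas~\ref{lem:model} and~\ref{lem:moments}, for each $\Pi\in\N$ there is an initial state that is steered to the origin precisely when
\[
\sum_t c_t=1,\qquad \sum_t c_t(t+1)=0,\qquad \sum_tc_t(t+1)^2=-\Pi .
\]
For two pulses at times $a-1<a'-1$, the first two equations give the coefficients $a'/(a'-a)$ and $-a/(a'-a)$. The third then reads $aa'=\Pi$. For $\Pi=35$ we obtain $J_N=3$ for $N\in(3:6)$ and $J_N=2$ for $N\ge7$, attained by $c_4=7/2$ and $c_6=-5/2$. For a prime $\Pi$, the third pulse can be saved only if $N\ge\Pi$.

To illustrate \eqref{eq:chi}, take $s=4$, the primes $2,3,5,7$, the single set $Q=(1:4)$ and the prescribed values $X_{13}=1$, $X_{24}=-\nu$, $X_{14}=X_{23}=0$. The hafnian equation is $X_{12}X_{34}=\nu$, and
\[
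\chi=\lcm\bigl(z^{210}-1,\ (z^{10}-1)^2,\ (z^{14}-1)^2,\ (z^{15}-1)^2,\ (z^{21}-1)^2,\ (z-1)^3\bigr).
\]
For the initial state constructed in Appendix~\ref{app:main}, at least $16$ pulses are needed. The times $\tau(\omega)$ of any control with exactly $16$ pulses yield the integer factorization
\[
\nu=\frac{\Delta_{\{1,2\}}\tau}{210}\cdot\frac{\Delta_{\{3,4\}}\tau}{210}.
\]

\section{Conclusion}\label{sec:concl}
For a free final time, the failure of basis pursuit in sparse control is shared by every algorithm: on a suitable stable single-input system, the least number of pulses cannot be approximated within a prescribed factor below two. Non-negative real poles restore computability, but the fixed-horizon problem remains NP-complete under strict sign consistency. These results concern exact terminal constraints and worst-case initial states.

Both negative results use repeated poles. We do not know whether $J$ is computable when all poles are simple, so the derivative-free question of \cite{bt} is not settled here. We also leave open whether Theorem~\ref{thm:np} holds for distinct positive poles, and whether higher multiplicities allow an arbitrarily large factor in Theorem~\ref{thm:main}.

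\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:model}}
\begin{proof}
The matrix $M$ has characteristic polynomial $\chi$, which gives the poles. The vector $[1]$ is cyclic for $M$. Since $M$ is a polynomial in $A$, it is also cyclic for $A$, and so is $b=-A[1]$. Finally,
\[
A^{-N}x(N)=\xi+\sum_{t=0}^{N-1}u(t)A^{-t-1}b=[r]-\sum_{t=0}^{N-1}\rho^{-t}u(t)\,[z^t].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
The polynomial $f=\sum_tc_tz^t$ vanishes to order at least $e$ at $\zeta\ne0$ if and only if $(z\frac{d}{dz})^\kappa f$ vanishes at $\zeta$ for all $\kappa<e$. If $\zeta^d=1$, this value is $\sum_{a=0}^{d-1}\zeta^a\sum_{t\equiv a \bmod d}c_tt^\kappa$. The claim follows because the discrete Fourier transform is invertible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:encode}}
\begin{proof}
Take $P$ from Proposition~\ref{prop:dprm}. Introduce a variable for each intermediate result in the evaluation of $P(\nu,y)$ and of the powers $y_1^D,\dots,y_n^D$. These evaluations and the equation $P=0$ become a finite list of relations of the forms
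\[
w=w'w'',\qquad w=w'+w'',\qquad w=\alpha,
\]
where $\alpha$ is a fixed integer, except in one relation where $\alpha=\nu$.

We represent each relation on its own new vertices. A relation $w=\alpha$ is a pair with prescribed value $\alpha$. For the other two forms, take four new vertices, add $\{a,b,c,d\}$ to $\mathcal Q$, and prescribe
\begin{align*}
X_{bd}=-1,\ X_{bc}=0, &\qquad\text{so that the hafnian equation reads } X_{ac}=X_{ab}X_{cd},\\
\text{or}\quad X_{cd}=X_{bd}=1,\ X_{bc}=-1, &\qquad\text{so that the hafnian equation reads } X_{ad}=X_{ab}+X_{ac}.
\end{align*}

It remains to equate pairs that represent the same variable. Two pairs $\{a,b\}$ and $\{a,c\}$ with a common vertex are \emph{linked} as follows: take a new vertex $d$, add $\{a,b,c,d\}$ to $\mathcal Q$, and prescribe $X_{cd}=1$, $X_{bd}=-1$, $X_{ad}=0$. The hafnian equation reads $X_{ab}=X_{ac}$, and only pairs containing $d$ have been prescribed. To equate any two distinct pairs $\{a,b\}$ and $\{a',b'\}$, labeled so that $a\ne a'$, take a new vertex $g$ and link consecutive members of the list
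\[
\{a,b\},\quad\{a,g\},\quad\{a',g\},\quad\{a',b'\}.
\]
This defines $H_\nu$.

If $\nu\in\mathcal S$, an integer zero of $P(\nu,\cdot)$ gives integer values to all variables. Assign them to the pairs that represent them and to the intermediate pairs of the links, and set the remaining unprescribed entries to zero. This solves $H_\nu$.

Conversely, a solution of $H_\nu$ contains entries $y_l$ and $y_l^D$ with $P(\nu,y)=0$. If $y_l$ has reduced denominator $q$, then $y_l^D$ has reduced denominator $q^D$. As $2^D>D$, the bound $q^D\le D$ forces $q=1$. Hence $y\in\Z^n$ and $\nu\in\mathcal S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Parameters and system.} Let $\eta=\eps/8$ and $D=\lceil4/\eps\rceil$. Let $H_\nu$ be given by Lemma~\ref{lem:encode}, with $s_0$ vertices. Put
\[
\theta:=1-2^{1-s_0}\bigl(1-\cos(\pi\eta/2)\bigr)\in(0,1),
\]
and choose an integer $K\ge 2K_0(\eps)$ with $\theta^{K/2}<\eps/2$. Take $K$ copies of $H_\nu$ on disjoint vertex sets, and prescribe the value $0$ on every pair that joins two different copies. This gives a hafnian system $(\mathcal E,\alpha,\mathcal Q)$ on $s=Ks_0$ vertices. The sets $\mathcal E$ and $\mathcal Q$ do not depend on $\nu$, and $\alpha$ is affine in $\nu$.

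Let $\chi$ be defined by \eqref{eq:chi}, let $(A,b)$ be the associated system and let $k=2^s$. Since $\chi$ divides $(z^L-1)^3$, Lemma~\ref{lem:model} gives controllability and item~i.

\emph{Moments on the cube.} The \emph{type} of an integer $t$ is the vector $\omega\in\{0,1\}^s$ with $\omega_i=1$ exactly when $t\equiv1\bmod p_i$. For $f=\sum_tc_tz^t\in\R[z]$ and $\kappa\in(0:2)$, define
\[
\mu^f_\kappa(\omega):=(-1)^{|\omega|}\sum_{t\text{ of type }\omega}c_t\,t^\kappa .
\]
Up to sign, $\Delta_I\mu^f_\kappa(\omega)$ is the sum of $c_tt^\kappa$ over all $t$ whose type agrees with $\omega$ outside $I$. These $t$ form a union of residue classes modulo $d_I$. By Lemma~\ref{lem:moments}, for $e\in(1:3)$ and any polynomials $f,r$,
\begin{equation}\label{eq:key}
f\equiv r \bmod (z^{d_I}-1)^e\quad\Longrightarrow\quad \Delta_I\mu^f_\kappa=\Delta_I\mu^r_\kappa\ \text{ for all }\kappa<e.
\end{equation}
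Suppose that every exponent of $f$ and $r$ is congruent to $0$ or $1$ modulo each $p_i$. Then only one class in each of the above unions can contain exponents, so the converse of \eqref{eq:key} holds as well. The factor $z^L-1$ is the case $I=\emptyset$, $e=1$.

\emph{Initial state.} By the Chinese remainder theorem, choose $\gamma_i\in\N$ with $\gamma_i\equiv1\bmod p_i$ and $\gamma_i\equiv0\bmod p_j$ for $j\ne i$. Then $\gamma(\omega):=\sum_i\gamma_i\omega_i$ satisfies $\gamma(\omega)\equiv\omega_i\bmod p_i$. Let $r$ be the polynomial with exponents among $\gamma(\omega)+jL$, where $\omega\in\{0,1\}^s$ and $j\in(0:2)$, such that
\begin{equation}\label{eq:r}
\mu_0^r=1,\qquad \mu_1^r(\omega)=L\sum_{E\in\mathcal E}\alpha_E\,\omega^E,\qquad \mu_2^r=0.
\end{equation}
For each $\omega$, this is a non-singular $3\times3$ Vandermonde system whose matrix does not depend on $\nu$. Hence $r$ is rational and affine in $\nu$, and we can write $[r]=\xi_0+\nu\xi_1$.

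If $f\equiv r\bmod\chi$, then $f\equiv r \bmod z^L-1$, and therefore
\begin{equation}\label{eq:mass}
\sum_{t\equiv\gamma(\omega)\bmod L}c_t=(-1)^{|\omega|}\qquad\text{for all }\omega.
\end{equation}
Thus $f$ has a term of each type, and $J([r])\ge k$.

\emph{The case $\nu\in\mathcal S$.} Use an integer solution of $H_\nu$ in each copy to obtain an integer solution $X$ of the whole system. Let
\[
\tau(\omega):=\gamma(\omega)+L\Bigl(t_0+\sum_{|E|=2}X_E\,\omega^E\Bigr),\qquad f:=\sum_\omega(-1)^{|\omega|}z^{\tau(\omega)},
\]
where the integer $t_0$ is so large that $\tau\ge0$. As $\tau(\omega)\equiv\omega_i\bmod p_i$, we have $\|f\|_0=k$ and $\mu_\kappa^f=\tau^\kappa$. We compare with \eqref{eq:r}.
\begin{itemize}
\item For $\kappa=0$, we have $\mu^f_0=\mu^r_0$.
\item For $\kappa=1$, we have $\Delta_E\tau=L\alpha_E=\Delta_E\mu_1^r$ if $E\in\mathcal E$, and $\Delta_I\tau=0=\Delta_I\mu^r_1$ if $|I|\ge3$.
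\item For $\kappa=2$, we have $\Delta_I\tau^2=0$ if $|I|=5$, and \eqref{eq:square} gives $\Delta_Q\tau^2=2L^2\haf_Q(X)=0$ if $Q\in\mathcal Q$.
\end{itemize}
By the converse of \eqref{eq:key}, each polynomial in \eqref{eq:chi} divides $f-r$. So $f\equiv r\bmod\chi$. The corresponding pulses are $u(t)=\pm\rho^t$, which proves item~ii.

\emph{The case $\nu\notin\mathcal S$.} Suppose that $f\equiv r\bmod\chi$ and $\|f\|_0\le(2-\eps)k$. Let $\mathcal B$ be the set of types of which $f$ has exactly one term. Every other type has at least two terms, so $\|f\|_0\ge2k-|\mathcal B|$ and
\begin{equation}\label{eq:dense}
|\mathcal B|\ge\eps 2^s .
\end{equation}
Define real functions on the whole cube by
\[
\tau:=\mu_1^f,\qquad Y:=(\tau-\gamma)/L,\qquad h:=\mu_2^f-\tau^2 .
\]
If $\omega\in\mathcal B$, then by \eqref{eq:mass} the only term of type $\omega$ is $(-1)^{|\omega|}z^t$ with $t\equiv\gamma(\omega)\bmod L$. Hence $\tau(\omega)=t$ and $\mu^f_2(\omega)=t^2$, which gives
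\begin{equation}\label{eq:onB}
h(\omega)=0\quad\text{and}\quad Y(\omega)\in\Z\qquad\text{for }\omega\in\mathcal B .
\end{equation}

By \eqref{eq:key} and the second line of \eqref{eq:chi}, the functions $\tau$ and $Y$ have degree at most $2$, and the array $X$ of quadratic coefficients of $Y$ satisfies $X_E=\alpha_E$ for $E\in\mathcal E$. By the third line, $\mu_2^f$ has degree at most $4$ and its coefficients on $\mathcal Q$ vanish. So $h$ has degree at most $4$, and by \eqref{eq:square},
\[
h_Q=-2L^2\haf_Q(X)\qquad\text{for }Q\in\mathcal Q .
\]
Since $\nu\notin\mathcal S$, Lemma~\ref{lem:encode} shows that in each of the $K$ copies,
\begin{enumerate}[label=(\alph*)]
\item $X$ violates a hafnian equation, or
\item some entry of $X$ is irrational or has reduced denominator greater than $D$.
\end{enumerate}
One of these alternatives holds in at least $K/2$ copies.

If (a) does, then $h_Q\neq0$ for at least $K_0(\eps)$ pairwise disjoint sets $Q$ of size $4$. By Proposition~\ref{prop:lo}, $h$ has fewer than $\eps2^s$ zeros. This contradicts \eqref{eq:dense} and \eqref{eq:onB}.

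Now let (b) hold in the copies $1,\dots,K'$, where $K'\ge K/2$. Since $X$ vanishes on pairs joining different copies, we can write $Y=\sum_{j=1}^KY_j$, where $Y_j$ has degree at most $2$ and depends only on the coordinates of the $j$-th copy. For uniformly random $\omega$, the $Y_j$ are independent. With $\phi_j(n):=\mathbb E\,e^{2\pi\mathrm i nY_j}$, we get
\begin{equation}\label{eq:fourier}
\Pr(Y\in\Z)=\lim_{T\to\infty}\frac1T\sum_{n=1}^T\prod_{j=1}^K\phi_j(n)
\le\frac1{K'}\sum_{j=1}^{K'}\limsup_{T\to\infty}\frac1T\sum_{n=1}^T|\phi_j(n)|^{K'} ,
\end{equation}
by $|\phi_j|\le1$ and the inequality of arithmetic and geometric means.

Fix $j\le K'$ and an entry $X_E$ of the $j$-th copy as in (b). The set of $n$ with $\operatorname{dist}(nX_E,\Z)<\eta$ has density at most $2\eta+1/D$. Indeed, modulo $1$ the sequence $nX_E$ is either equidistributed or runs periodically through more than $D$ equally spaced points.

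Consider any other $n$. The number $X_E=\Delta_EY_j$ is a difference of two differences of values of $Y_j$. So there are two points of $\{0,1\}^{s_0}$ at which the values of $nY_j$ are at distance at least $\eta/2$ modulo $1$. The corresponding two unit complex numbers in $\phi_j(n)$ have a sum of modulus at most $2\cos(\pi\eta/2)$, whence $|\phi_j(n)|\le\theta$. Now \eqref{eq:fourier} yields
\[
\Pr(Y\in\Z)\le2\eta+\frac1D+\theta^{K/2}<\eps .
\]
This again contradicts \eqref{eq:dense} and \eqref{eq:onB}, and item~iii.\ follows.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:alg} and~\ref{cor:hermite}}
\begin{proof}
Apply Theorem~\ref{thm:main} to an undecidable recursively enumerable set $\mathcal S$. Let $\hat J\ge J$ be computable and integer-valued, and suppose that $\hat J(\xi)\le(2-\eps)J(\xi)$ for all but finitely many $\xi$. Since $\xi_1\ne0$, for all but finitely many $\nu$ we have
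\[
\nu\in\mathcal S\iff\hat J(\xi_0+\nu\xi_1)\le\lfloor(2-\eps)k\rfloor .
\]
This would make $\mathcal S$ decidable. Item~i.\ of Corollary~\ref{cor:alg} follows, and so does item~ii., with $\hat J$ the number of pulses returned. For item~iii., note that $J_N(\xi)$ is computable from $N$ and $\xi$ by testing all supports, and apply item~i.\ to $\hat J(\xi)=J_{N(\xi)}(\xi)$.

For Corollary~\ref{cor:hermite}, the congruence $f\equiv r\bmod\chi$ says that $f^{(j)}(\zeta)=r^{(j)}(\zeta)$ at each root $\zeta$ of $\chi$, for all $j$ less than its multiplicity. For a fixed support of $f$, the congruence is a linear system with rational data, so its solvability is the same over $\Q$, $\R$ and $\mathbb C$. Hence an interpolant with at most $k$ terms exists if and only if $\nu\in\mathcal S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}
\begin{proof}
\emph{Reduction.} The decomposition $\Q^m=\ker A^m\oplus\operatorname{Im}A^m$ is computable and $A$-invariant. The component of the state in $\ker A^m$ vanishes after $m$ steps without pulses. As the final time is free, we may discard it and assume that all eigenvalues are positive. With $v_t:=-A^{-t-1}b$, an input steers $\xi$ to the origin if and only if $\xi=\sum_tu(t)v_t$.

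If $\xi$ is not in the span of the $v_t$, then $J(\xi)=\infty$. Otherwise, restrict to this span, which is $A$-invariant, and call its dimension $m$ again. Then any $m$ consecutive vectors $v_t$ form a basis. In particular $J(\xi)\le m$, and it remains to search the supports of size at most $m-1$.

\emph{Claim.} Given a set $F$ of at most $m-2$ times with $\xi\notin\spn\{v_t:t\in F\}$, one can compute a number $T(F)$ with the following property. If $S\supset F$, $|S|\le m-1$ and $\xi\in\spn\{v_t:t\in S\}$, then $S\setminus F$ contains a time less than $T(F)$.

To prove this, let $c_1,\dots,c_d$ be a rational basis of the row vectors that annihilate $\xi$ and all $v_t$, $t\in F$. Then $d\ge m-1-|F|$. Put $g_i(t):=c_iv_t$, $W_0:=1$ and
\[
W_j(t):=\det\bigl(g_i(t+l)\bigr)_{l\in(0:j-1),\ i\in(1:j)},\qquad j\in(1:d).
\]
By the Jordan form, each $g_i$, and hence each $W_j$, is a computable finite sum of terms $a\,t^n\lambda^t$ with real algebraic $a$ and $\lambda>0$. If such a sum is not identically zero, its term with the lexicographically largest $(\lambda,n)$ outweighs all the others from a computable time on. From that time on, the sum has a fixed strict sign.

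No $W_j$ is identically zero. Otherwise, take the least such $j$ and a time $T$ with $W_{j-1}(t)\neq0$ for all $t\ge T$. Choose $g=g_j-\sum_{i<j}\beta_ig_i$ that vanishes on $(T:T+j-2)$. Whenever $g$ vanishes on $(t:t+j-2)$, replacing $g_j$ by $g$ in the determinant gives
\[
0=W_j(t)=g(t+j-1)\,W_{j-1}(t).
\]
By induction, $g(t)=0$ for all $t\ge T$. Since $v_T,\dots,v_{T+m-1}$ is a basis, this means $c_j=\sum_{i<j}\beta_ic_i$, a contradiction.

We can therefore compute $T(F)$ such that each of $W_1,\dots,W_d$ has a fixed strict sign for $t\ge T(F)$. By Proposition~\ref{prop:karlin}, any $d$ of the vectors $G(t):=(g_1(t),\dots,g_d(t))$, $t\ge T(F)$, are linearly independent. Now let $S$ be as in the claim, with $\xi=\sum_{t\in S}u(t)v_t$. Applying $c_1,\dots,c_d$ gives
\[
\sum_{t\in S\setminus F}u(t)G(t)=0 .
\]
This relation has at most $d$ terms, and it is non-trivial because $\xi\notin\spn\{v_t:t\in F\}$. So some $t\in S\setminus F$ is less than $T(F)$, which proves the claim.

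\emph{Search.} Start from $F=\emptyset$. If $\xi\in\spn\{v_t:t\in F\}$, record $F$. Otherwise, if $|F|\le m-2$, continue with each set $F\cup\{t\}$, where $t<T(F)$ and $t\notin F$. This search is finite. By the claim, every feasible support $S$ with $|S|\le m-1$ contains a recorded set. Hence a smallest recorded set is an optimal support, and $(0:m-1)$ is optimal if no set is recorded. The input is then found by solving a linear system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
\begin{proof}
\emph{Sign consistency.} The pair $(A_m,b_m)$ is controllable with the single pole $\rho$. So the rows of its controllability matrix form a basis of the sequences $\rho^tp(t)$ with $\deg p<m$. Its minor at the times $t_1<\dots<t_m$ is therefore a fixed non-zero constant times
\[
\rho^{t_1+\dots+t_m}\prod_{i<j}(t_j-t_i)>0 .
\]

\emph{Membership in NP.} Guess a support and solve a rational linear system of polynomial size.

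\emph{A factorization problem.} Let $k=m-1$ and $\Pi\in\N$. For $p=\sum_{j=0}^kp_jw^j$, define the functional
\[
\Lambda(p):=(-1)^kp(-1)-\Pi\,p_k .
\]
By Lagrange interpolation, we compute in polynomial time $r=\sum_{t=0}^kr_tz^t$ with $\sum_tr_tp(t)=\Lambda(p)$ for all such $p$. Put $\xi=[r]$. By Lemma~\ref{lem:model} and Lemma~\ref{lem:moments} with $d=1$, we have $J_N(\xi)\le k$ if and only if $\Lambda$ is a linear combination of the evaluations on some set $S\subset(0:N-1)$ with $|S|=k$. The common kernel of these evaluations is spanned by $p_S(w)=\prod_{t\in S}(w-t)$, and
\[
\Lambda(p_S)=\prod_{t\in S}(t+1)-\Pi .
\]
Consequently,
\begin{equation}\label{eq:factor}
J_N(\xi)\le m-1\iff \Pi \text{ is a product of $k$ distinct integers from }(1:N).
\end{equation}

\emph{Hardness.} We reduce from \textsc{3-Partition}, which is NP-complete with all numbers in unary \cite{gj}. We are given $a_1,\dots,a_{3k}\in(1:B-1)$ with sum $kB$, and ask whether they can be split into $k$ triples of sum $B$.

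By \cite{bhp}, the interval $[x-x^{0.525},x]$ contains a prime for all sufficiently large $x$. Hence there is an absolute constant $R_0\in\N$ such that, for $R\ge R_0$, every interval of length $R^2/4$ in $[R^3,2R^3]$ contains at least $R^{1/3}$ primes. Let $R=\max\{R_0,16B^2,27k^3\}$. By trial division, we find in polynomial time distinct primes
\[
q_i=R^3+\delta_i,\qquad a_iR^2\le\delta_i\le(a_i+\tfrac14)R^2,\qquad i\in(1:3k).
\]
We have $\delta_i\le BR^2$ and $3B^2R^7+B^3R^6<R^8/4$. Expanding the product of three of these primes, with $\sigma=a_i+a_j+a_l$, thus gives
\[
R^9+\sigma R^8\le q_iq_jq_l<R^9+(\sigma+1)R^8 .
\]
Set $m=k+1$, $N=R^9+(B+1)R^8-1$ and $\Pi=\prod_iq_i$. Then $N$ and the bit length of $\Pi$ are polynomially bounded.

A product of three of the primes is at most $N$ if and only if $\sigma\le B$, and any product of four exceeds $R^{12}>N$. In a factorization as in \eqref{eq:factor}, each of the $k$ factors therefore consists of exactly three primes with $\sigma\le B$. As the total is $kB$, each triple has sum $B$. Conversely, a partition into triples of sum $B$ gives $k$ distinct factors in $(1:N)$. This completes the reduction.
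\end{proof}

\end{document}
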